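# Optimal forward–reverse estimation of transition densities beyond root-N accuracy

Claude

*Autonomous unpublished manuscript*

We construct an unbiased estimator of the transition density of a uniformly elliptic diffusion between two given states. If the coefficients have bounded mixed derivatives of order $r$ in each variable, its accuracy is $N^{-r-1/2}$ at a total cost of order $N$, in every dimension and without logarithmic factors. No randomized method has a better order. More generally, for coefficients with any prescribed finite family of bounded derivatives (including the first ones), we express the optimal order through the convex hull of that family.

*Keywords:* forward–reverse representation; mixed smoothness; Monte Carlo complexity; parametrix; transition density

## 1. Introduction

Let $X$ be the solution in $\mathbb R^d$ of the Itô equation
$$\mathrm dX=a(t,X)\,\mathrm dt+\sigma(t,X)\,\mathrm dW(t),\qquad 0\le t\le1,\tag{1.1}$$
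and put $b=\sigma\sigma^{\mathrm T}$. Any other finite interval reduces to $[0,1]$ by a linear change of time. We want to compute the transition density $p=p(0,x,1,y)$, for given $x$ and $y$, from point values of $a$ and $b$.

Smoothness is described by a finite set $A\subset\mathbb N_0^{1+d}$ of multi-indices, coordinate $0$ being time. We assume that $A$ contains the unit vectors and that $k'\le k\in A$ implies $k'\in A$. For $\Lambda\ge1$, the class $\mathcal C(A,\Lambda)$ consists of the continuous coefficients on $[0,1]\times\mathbb R^d$ with
$$b\ge\Lambda^{-1}I,\qquad |\partial^ka^i|\le\Lambda,\qquad|\partial^kb^{ij}|\le\Lambda\qquad(k\in A),$$
where derivatives are taken in the weak sense. Set
$$\rho=\rho(A)=\max\{u:\ (u,\dots,u)\in\operatorname{conv}A\}\ \ge\ \frac1{d+1}.\tag{1.2}$$
The main example is mixed smoothness, $A=\{0,\dots,r\}^{1+d}$, for which $\rho=r$ whatever the dimension. If $A$ consists of the derivatives of total order at most $r$, then $\rho=r/(d+1)$.

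Milstein, Schoenmakers and Spokoiny (2004) estimate $p$ by matching $N$ forward trajectories from $x$ with $N$ weighted reverse trajectories from $y$. For smooth coefficients, their Theorems 6.1 and 8.1 give accuracy (root mean square error) $N^{-1/2}$ if $d\le4$ and $N^{-4/(4+d)}$ otherwise, provided the Euler step decreases suitably with $N$. Kernels of higher order restore the rate $N^{-1/2}$ for $d>4$. Bayer and Schoenmakers (2014) extended the method to conditional diffusions.

Time discretization can be avoided by randomizing the parametrix series; see Bally and Kohatsu-Higa (2015) and Andersson and Kohatsu-Higa (2017). For bounded coefficients with bounded continuous first derivatives, Blanchet, Jin and Liu (2026) obtain in this way bounded unbiased estimators of short-time transition densities at bounded expected cost. Their averages have accuracy $N^{-1/2}$ at cost $O(N)$ in any dimension.

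Faster rates are known for related problems in which the diffusion matrix is fixed. Kwas (2004) treats Feynman–Kac integrals by algorithms that need extensive precomputation. Closest to our question is the work of Petras and Ritter (2006). They study parabolic initial value problems with variable drift and potential, and obtain nearly matching bounds for many Hölder classes. For plain integration of functions of mixed smoothness $r$, the exact order $N^{-r-1/2}$ is due to Ullrich (2017).

In this paper we construct an estimator $\hat p$ of expected total cost $O(N)$ such that
$$\mathrm E\,\hat p=p,\qquad \big(\mathrm E(\hat p-p)^2\big)^{1/2}\le CN^{-1/2-\rho(A)}\quad\text{on }\mathcal C(A,\Lambda),\tag{1.3}$$
and we prove that this order is optimal for every $A$ and $d$. Thus Lipschitz coefficients already permit better than root-$N$ accuracy, and one mixed derivative in each variable gives $N^{-3/2}$ in all dimensions. The diffusion matrix may depend on time and state, and all preprocessing is included in the cost. We know of no earlier result of this kind for transition densities.

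We charge one unit for an evaluation of $a$ or $b$, a uniform random number, a memory access, and each real arithmetic operation, comparison, integer part, exponential or logarithm.

Several of our tools are borrowed:

- Repeated Monte Carlo correction of a residual goes back to Halton (1962); see Gobet and Maire (2005) for diffusions.
- Scale-by-scale Monte Carlo estimation of a function is due to Heinrich (1998), and sparse tensor products to Smolyak (1963).
- A discretized integral equation serves as a control variate in Heinrich and Mathé (1993).
- Our mixture proposal is a form of multiple importance sampling (Veach and Guibas 1995).
- The cubature is that of Frolov (1976), randomized by Krieg and Novak (2017) and analysed by Ullrich (2017).
- The lower bound uses the averaging method of Bakhvalov (1959).

The work here lies in reducing the nonlinear and singular functional $(a,b)\mapsto p$, at linear cost, to the integral of an explicit function that is as smooth as the coefficients up to a sufficiently small error.

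Section 2 gives a forward–reverse representation whose remainder is the product of a forward error and a reverse residual. Section 3 establishes the regularity of the density in both variables. The reverse and forward approximations are built in Sections 4 and 5. The bound (1.3) is Theorem 6.1, and its optimality is Theorem 7.1.

## 2. Probabilistic representations based on the parametrix

### 2.1. Notation and classical facts

Points are written $\zeta=(t,z)$. We let $|z|$ be the maximum norm and put
$$|\zeta|=\max(|t|^{1/2},|z|),\quad \nu=d+2,\quad \langle k\rangle=2k_0+k_1+\dots+k_d,\quad S=(0,1]\times\mathbb R^d .$$

We fix some parameters, all depending on $d$ and $A$ only. Let $\theta=1/(32(d+1)(d+4))$. Choose an integer $s_*$ so large that $\gamma=(\rho-\theta/2)/s_*$ satisfies
$$\gamma\le\theta/4,\qquad(2d+16)\gamma<\theta/(2\rho).\tag{2.1}$$
Put $\beta=\gamma/(3\rho)$ and $q=2\nu/\beta$. Then $\beta<1/2$ and $q\ge\max(4\nu,1/\gamma)$.

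Constants $C,c>0$ depend only on $d,A,\Lambda$ unless stated otherwise. We write $F\lessapprox G$ for $F\le C(\log N)^CG$. We may assume that $N$ exceeds a constant depending on $d$ and $A$. For a random variable, $\|\xi\|_q=(\mathrm E|\xi|^q)^{1/q}$.

Replace $a(t,z)$ by $a(1-t,y+z)$, and likewise $b$. For the analysis, extend the coefficients to $t\in\mathbb R$ by a higher-order reflection, followed by a smooth passage to $(0,I)$ within a short time. This only enlarges $\Lambda$. Let
$$\mathcal L=\partial_t-\tfrac12\sum_{i,j}b^{ij}\partial_i\partial_j-\sum_ia^i\partial_i .$$
For $\tau=t-t'>0$, let $Z(\zeta,\zeta')$ be the density of $\mathcal N(0,\tau b(\zeta'))$ at $z-z'$, and let
$$K(\zeta,\zeta')=-\mathcal L_\zeta Z(\zeta,\zeta')=\tfrac12\sum_{i,j}\big(b^{ij}(\zeta)-b^{ij}(\zeta')\big)\partial_i\partial_jZ+\sum_ia^i(\zeta)\partial_iZ .$$
Both kernels are zero for $\tau\le0$, and both can be evaluated at constant cost. Composition of kernels in time and space is denoted by $\otimes$.

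We use three classical facts. For the first two see Friedman (1964, Chapter 1; 1975, Chapter 6) and Ladyzhenskaya *et al.* (1968, Chapter IV). For the third see Krylov (2008, Chapter 5).

**(F1)** The series $\Gamma=\sum_{k\ge0}Z\otimes K^{\otimes k}$ converges absolutely. For $t>t'$ it is continuous and solves $\mathcal L_\zeta\Gamma=0$ classically. Moreover $p=\Gamma(\zeta_*,0)$, where $\zeta_*=(1,x-y)$. For $0<\tau\le3$, with $\mathcal E=\exp(-c|z-z'|^2/\tau)$,
$$|\partial_\zeta^kZ|\le C_k\tau^{-(d+\langle k\rangle)/2}\mathcal E,\qquad|K|\le C\tau^{-(d+1)/2}\mathcal E,$$
$$|\partial_\zeta^k(\Gamma-Z)|\le C\tau^{(1-d-\langle k\rangle)/2}\mathcal E\qquad(\langle k\rangle\le1).\tag{2.2}$$
The bound for $Z$ also holds for $\Gamma$ if $\langle k\rangle\le2$. When $b=I$, the constant in (2.2) may be replaced by $C\sup|a|$.

**(F2)** Let $u$ be bounded and $C^{1,2}$ on $[t_0,t]\times\mathbb R^d$, with $\mathcal Lu$ bounded, continuous and Lipschitz in $z$. Then
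$$u(\zeta)=\int\Gamma(\zeta,(t_0,z'))u(t_0,z')\,\mathrm dz'+\int_{t'>t_0}\Gamma(\zeta,\zeta')\mathcal Lu(\zeta')\,\mathrm d\zeta'.$$

**(F3)** Let $\mathcal M$ be an operator of the form of $\mathcal L$, possibly with a zero-order term. Suppose its coefficients are bounded and its leading matrix is Lipschitz and uniformly elliptic. On a strip of finite duration, for $1<q'<\infty$ and $g\in L^{q'}$, the equation $\mathcal Mu=g$ has a unique solution in $W^{1,2}_{q'}$ with zero initial value, and
$$\|u\|_{W^{1,2}_{q'}}:=\sum_{\langle l\rangle\le2}\|\partial^lu\|_{L^{q'}}\le C\|g\|_{L^{q'}}.$$
Here $C$ depends only on $d$, $q'$, the duration and the stated bounds.

### 2.2. The forward–reverse representation

Define probability densities on $\mathbb R^{1+d}$ by
$$\varphi(\zeta)=c_\beta\min\big(|\zeta|^{\beta-\nu},|\zeta|^{-\beta-\nu}\big),\qquad\pi(\zeta,\zeta')=\tfrac12\big(\varphi(\zeta-\zeta')+\varphi(\zeta')\big).$$
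They can be sampled at constant cost in parabolic polar coordinates. One of $|\zeta-\zeta'|$ and $|\zeta'|$ is at least $|\zeta|/2$, so
$$\varphi(\zeta-\zeta')\varphi(\zeta')\le C_0\varphi(\zeta)\pi(\zeta,\zeta'),\qquad\text{and hence}\quad\varphi*\varphi\le C_0\varphi.\tag{2.3}$$
A Gaussian decays faster than any power. Therefore, for $0<\tau\le1$,
$$\tau^{-\nu/2}\mathcal E\le C\tau^{-\beta/2}\mathcal E^{1/2}\varphi(\zeta-\zeta'),\qquad |Z|+|K|\le C\tau^{1/4}e^{-|z-z'|}\varphi(\zeta-\zeta').\tag{2.4}$$

Put $w=(\Gamma-Z)(\cdot,0)$ and $\Gamma_*=\Gamma(\zeta_*,\cdot)$. The function $w$ is the unknown part of the reverse solution issued from $y$, and $\Gamma_*$ is the forward density issued from $x$. For $v\in C^3$ with compact support in $\{t>0\}$, define the *residual*
$$R_v=\mathcal L(w-v)=K(\cdot,0)-\mathcal Lv .$$
It is explicit, and $R_v/\varphi$ is bounded on $S$. From $\Gamma=Z+\Gamma\otimes K$ and (F2),
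$$(w-v)(\zeta)=\int_S\Gamma(\zeta,\zeta')R_v(\zeta')\,\mathrm d\zeta',\qquad\zeta\in S.\tag{2.5}$$
Consequently, for any bounded measurable $f$,
$$p=Z(\zeta_*,0)+v(\zeta_*)+\int_SfR_v+\int_S(\Gamma_*-f)R_v.\tag{2.6}$$
This identity takes the place of the Chapman–Kolmogorov equation in the method of Milstein *et al.* (2004). Our $v$ will be random, and we measure residuals by
$$|||R|||=\sup_{\zeta\in S}\|R(\zeta)\|_q/\varphi(\zeta).$$

### 2.3. Random walks

Call a sequence of functions $F_k$, $k\ge1$, vanishing outside $S^k$, *dominated at $\eta\in S$ with constant $D$* if
$$|F_k(\zeta_1,\dots,\zeta_k)|\le D(2C_0)^{-k}\prod_{l=1}^k\varphi(\zeta_{l-1}-\zeta_l),\qquad\zeta_0=\eta .$$
To verify domination we use the inequality
$$\tau_1\cdots\tau_k\le k^{-k}\qquad\text{if }\tau_l\ge0\text{ and }\textstyle\sum_l\tau_l\le1.\tag{2.7}$$

**Lemma 2.1.** *Let $(F_k)$ be dominated at $\eta$ with constant $D$. Independently of $v$, run the Markov chain $(\zeta_l)$ with transition density $\pi$ from $\eta$, and draw an independent $J$ with $\mathrm P(J=k)=2^{-k}$. Then*
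$$\xi=\frac{2^JF_J(\zeta_1,\dots,\zeta_J)R_v(\zeta_J)}{\prod_{l\le J}\pi(\zeta_{l-1},\zeta_l)}$$
*satisfies $\mathrm E(\xi\mid v)=\sum_k\int F_kR_v(\zeta_k)\,\mathrm d\zeta_1\cdots\mathrm d\zeta_k$ and $\|\xi\|_q\le D\varphi(\eta)|||R_v|||$.*

**Proof.** By (2.3), $\varphi(\zeta_{l-1}-\zeta_l)/\pi(\zeta_{l-1},\zeta_l)\le C_0\varphi(\zeta_{l-1})/\varphi(\zeta_l)$. The product telescopes and gives $|\xi|\le D\varphi(\eta)|R_v(\zeta_J)|/\varphi(\zeta_J)$. Both assertions follow by Fubini's theorem. □

**Lemma 2.2.** *Let $0<h\le1$. Let $\mathcal D$ be either a second difference along one coordinate, with nodes $\eta_1,\eta_2,\eta_3\in S$ and a step of parabolic length $h$, or evaluation at a point $\eta_1\in S$ whose time is at most $2h^2$. Then $\mathcal D(w-v)$ has an estimator $\xi$, unbiased given $v$, with*
$$\|\xi\|_q\le Ch^{2-\beta}\max_j\varphi(\eta_j)\,|||R_v|||.$$
*It requires at most three evaluations of $R_v$ and bounded expected further work.*

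**Proof.** Put $H(\zeta')=\mathcal DZ(\cdot,\zeta')$ for $\zeta'\in S$, and let $\tau$ be the largest time gap between a node and $\zeta'$. If $\tau\le16h^2$, estimate each term of $H$ separately by (F1) and the first bound in (2.4). If $\tau>16h^2$, then $\mathcal D$ is a difference, and Taylor's formula gives $|H|\le Ch^2\tau^{-\nu/2}\mathcal E$ with a smaller $c$ in $\mathcal E$; apply (2.4) again. In both cases
$$|H(\zeta')|\le Ch^{2-\beta}\sum_j\varphi(\eta_j-\zeta').$$

Write $H=\sum_jH_j$ with $H_j=H\varphi(\eta_j-\cdot)/\sum_{j'}\varphi(\eta_{j'}-\cdot)$. By (2.4) and (2.7), the functions $H_j(\zeta_1)K(\zeta_1,\zeta_2)\cdots K(\zeta_{k-1},\zeta_k)$ are dominated at $\eta_j$ with constant $Ch^{2-\beta}$. Add the corresponding estimators from Lemma 2.1 and use (2.5). □

## 3. Regularity in the reverse and forward variables

For $n\ge0$ let $\ell_n=2^{-n}$ and $\delta_n(t,z)=(\ell_n^2t,\ell_nz)$. For a function $g$ write
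$$g^{(n)}=\ell_n^{d-\beta}\,g\circ\delta_n .$$
Let $\mathcal L_n$ have the coefficients $\ell_na\circ\delta_n$ and $b\circ\delta_n$. They satisfy the bounds of our class uniformly in $n$, and
$$(\mathcal Lg)\circ\delta_n=\ell_n^{\beta-\nu}\mathcal L_ng^{(n)}.\tag{3.1}$$
In particular,
$$\mathcal L_nw^{(n)}=\ell_n^{1-\beta}\Big[\sum_{i,j}\frac{b^{ij}\circ\delta_n-b^{ij}(0)}{2\ell_n}\,\partial_i\partial_jZ(\cdot,0)+\sum_i(a^i\circ\delta_n)\,\partial_iZ(\cdot,0)\Big].$$
Since $b$ is Lipschitz, for $t$ in a compact subinterval of $(0,3)$ we have
$$|w^{(n)}|+|\partial^k\mathcal L_nw^{(n)}|\le Ce^{-c|z|^2},\qquad k\in A.\tag{3.2}$$
Put $A^+=\{k+l:\ k\in A,\ \langle l\rangle\le2\}$.

**Lemma 3.1.** *For $k\in A^+$ and $n\ge0$, $\ \|e^{|z|}\partial^kw^{(n)}\|_{L^q([1/8,2]\times\mathbb R^d)}\le C$.*

**Proof.** It suffices to treat $V=e^{\pm z_j}w^{(n)}$. The operator $\mathcal M=e^{\pm z_j}\mathcal L_ne^{\mp z_j}$ has the form $\partial_t+\sum_lm_l\partial^l$, where $l$ runs over spatial multi-indices of order at most two. The derivatives $\partial^km_l$, $k\in A$, are uniformly bounded.

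We show by induction on $k\in A$ that $\partial^kV$ is bounded in $W^{1,2}_q(I\times\mathbb R^d)$, uniformly in $n$, for every compact $I\subset(0,3)$. Let $\psi(t)$ be a smooth cutoff with support in $(0,3)$. By (F1), $\psi V\in W^{1,2}_q$. So the case $k=0$ follows from (F3) and (3.2).

Let $k=k'+e$ with $e$ a unit vector, and let $V'=\psi\partial^{k'}V$. Then
$$\mathcal MV'=G:=\psi\,\partial^{k'}\mathcal MV+\psi'\partial^{k'}V-\psi\sum_l\sum_{0\ne u\le k'}\binom{k'}u\partial^um_l\;\partial^{l+k'-u}V .$$
By (3.2) and the induction hypothesis, $\|\partial^eG\|_{L^q}\le C$. If $D$ is a difference quotient in direction $e$ with a small step, then
$$\mathcal MDV'=DG-\sum_l(Dm_l)\,\partial^l\tilde V',$$
where $\tilde V'$ is a translate of $V'$. The right side is bounded in $L^q$ uniformly in the step. Apply (F3) and let the step tend to zero. □

**Lemma 3.2.** *Let $Q_n(\zeta)=\ell_n^d\,\Gamma_*(\zeta_*+\delta_n\zeta)$. For $k\in A$ and $n\ge0$, $\ \|e^{|z|}\partial^kQ_n\|_{L^q([-2,-1/4]\times\mathbb R^d)}\le C$.*

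**Proof.** Let $V=e^{\pm z_j}Q_n$. By (F1) it is bounded in $L^q$ on the strip $-3<t<-1/8$. By (F2), $\int\Gamma_*\mathcal Lg=0$ for test functions $g$ supported in $\{t<1\}$. Rescaling and conjugating, we find that in distributions
$$\mathcal M^*V:=-\partial_tV+\sum_l(-\partial)^l(m_lV)=0,$$
for an operator $\mathcal M$ with the same properties as in the preceding proof.

We bound $\partial^kV$ in $L^q$ on compact time subintervals by induction on $k\in A$. Let $k=k'+e$ and $V'=\psi\partial^{k'}V$, with $\psi$ a cutoff in time. Then
$$\mathcal M^*V'=-\psi'\partial^{k'}V-\sum_l(-\partial)^lG_l,\qquad G_l=\psi\sum_{0\ne u\le k'}\binom{k'}u\partial^um_l\;\partial^{k'-u}V .$$
The induction hypothesis gives $\|\partial^eG_l\|_{L^q}\le C$. For a difference quotient $D$ in direction $e$,
$$\mathcal M^*DV'=-D(\psi'\partial^{k'}V)-\sum_l(-\partial)^l\big(DG_l+(Dm_l)\tilde V'\big).$$
Test this identity against $g\in W^{1,2}_{q'}$, where $q'=q/(q-1)$, and move $D$ onto $g$ in the first term. We obtain $|\int DV'\,\mathcal Mg|\le C\|g\|_{W^{1,2}_{q'}}$. By (F3), $\mathcal Mg$ can be any element of $L^{q'}$, with $\|g\|_{W^{1,2}_{q'}}\le C\|\mathcal Mg\|_{L^{q'}}$. Hence $\|DV'\|_{L^q}\le C$ uniformly in the step, which completes the induction. □

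## 4. The reverse approximation

We need a function $v$ that can be evaluated at constant cost and whose residual is both small and smooth. It is obtained by $s_*$ successive kernel estimates, followed by tabulation.

### 4.1. Kernels and cutoffs

Let $r=\max_{k\in A}|k|_\infty$. Fix an integer $m$ such that
$$(m-r-2)\gamma/r\ge4\rho+2,\qquad(m-2|k|_1)\gamma\ge4\rho+2\quad(k\in A^+).\tag{4.1}$$
Let $B\in C^m$ be the cardinal B-spline supported on $[0,m+2]$, and let $\lambda=1/(16(m+1))$. Choose $\kappa=\sum_{l=0}^mc_lB(\cdot/\lambda-l)$ with integral one and vanishing moments of orders $1,\dots,m$. The conditions on the $c_l$ reduce to a Vandermonde system. Put
$$\kappa_j=2^j\kappa(2^j\cdot),\qquad\psi_0=\kappa,\qquad\psi_j=\kappa_j-\kappa_{j-1}\ \ (j\ge1).$$
For $i\in\mathbb N_0^{1+d}$ let $\Psi_i(t,z)=\psi_{i_0}(t)\prod_{j=1}^d\psi_{i_j}(z_j)$. All these kernels are supported in $[0,1/8]^{1+d}$, so convolution with them never uses later times. Their sums over cubes $|i|_\infty\le j$ form an approximate identity.

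Let $|k|_\infty\le m$, with $k_j=0$ whenever $i_j=0$. Integration by parts gives
$$\Psi_i*g=2^{-k\cdot i}\,\Psi_{i,k}*\partial^kg,\qquad\|\Psi_{i,k}\|_{L^1}\le C,\quad\|\Psi_{i,k}\|_{L^{q/(q-1)}}\le C2^{|i|_1/q},\tag{4.2}$$
where $\Psi_{i,k}$ is again supported in $[0,1/8]^{1+d}$.

For $j\ge1$, the refinement equation for $B$ shows that $\psi_j$ is a finite combination of B-splines with spacing $\lambda2^{-j}$. Its moments of orders $0$ and $1$ vanish, so its coefficient sequence is the second difference of a finite sequence. Put $h_i=\min(2^{-i_0/2},2^{-i_1},\dots,2^{-i_d})$. For $i\ne0$ it follows that
$$\Psi_i*g=\tilde\Psi_i*\mathcal D_ig.\tag{4.3}$$
Here $\mathcal D_i$ is a second backward difference along a coordinate attaining the minimum, and its step has parabolic length between $ch_i$ and $h_i$. For $i=0$ we take $\mathcal D_0=\mathrm{id}$ and $\tilde\Psi_0=\Psi_0$.

The kernel $\tilde\Psi_i$ is supported in a box with sides of order $2^{-i_j}$, and $|\partial^k\tilde\Psi_i|\le C2^{|i|_1+k\cdot i}$ for $|k|_\infty\le m$. The right side of (4.3) at $\zeta$ still uses $g$ only on $\zeta-[0,1/8]^{1+d}$.

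Write $[i]=\max_{k\in A}k\cdot i$. This function is monotone and subadditive, and
$$\max(\rho|i|_1,|i|_\infty)\le[i]\le r|i|_1 .$$
With $L=\lceil\gamma\log_2N\rceil$, define for $1\le s\le s_*$
$$\mathcal I_s=\{i:[i]\le sL\},\qquad T_sg=\sum_{i\in\mathcal I_s}\Psi_i*g .$$
Then $\#\mathcal I_s\lessapprox1$, and for $i\in\mathcal I_s$
$$2^{|i|_1}\le CN^{1-\theta/(2\rho)},\qquad h_i\ge cN^{-\rho},\qquad2^{k\cdot i}\le CN^{3\rho}\quad(k\in A^+).\tag{4.4}$$

Let $\bar\chi$ be an explicit smooth non-increasing function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $\chi(t)=\bar\chi(t)-\bar\chi(4t)$ is supported in $[1/4,2]$, and $\sum_{n\ge0}\chi(4^nt)=1$ on $(0,1]$. Put
$$\omega_s(t,z)=\chi(t)\prod_{j=1}^d\bar\chi\Big(\frac{|z_j|}{8^s\log N}\Big),\qquad n_s=\lceil2\rho\log_2N\rceil+s,\qquad\Omega_s=\sum_{n=0}^{n_s}\omega_s\circ\delta_n^{-1}.$$
On $S$ we have $\Omega_s=1$ whenever $t\ge4^{-n_s}/2$ and $|z|\le8^s\sqrt{t/2}\,\log N$. In particular,
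$$\Omega_s=1\quad\text{on }S\cap\operatorname{supp}\Omega_{s'},\qquad s'<s.\tag{4.5}$$

Functions $g_n$ given on the separate scales are assembled by
$$\mathcal A_s(g_n)=\sum_{n=0}^{n_s}\ell_n^{\beta-d}(\omega_sg_n)\circ\delta_n^{-1}.$$
Thus $\mathcal A_s(g^{(n)})=\Omega_sg$. We set $\mathcal T_sg=\mathcal A_s(T_sg^{(n)})$. Let $G_{s,n}$ be the box $\{1/4\le t\le2,\ |z|\le2\cdot8^s\log N\}\cap\delta_n^{-1}S$. On it $\ell_n^{\beta-\nu}\lessapprox\varphi\circ\delta_n$, so by (3.1)
$$|||\mathcal L\mathcal A_s(g_n)|||\lessapprox\max_{n\le n_s}\ \max_{\langle l\rangle\le2}\ \sup_{\zeta\in G_{s,n}}\|\partial^lg_n(\zeta)\|_q.\tag{4.6}$$
Finally, let $U_\mu=[1/4,2]\times(\mu+[-1,1]^d)$ for $\mu\in\mathbb Z^d$.

**Lemma 4.1.** *For $1\le s\le s_*$, $k\in A^+$, $n\ge0$ and $\mu\in\mathbb Z^d$,*
$$|||\mathcal L(w-\mathcal T_sw)|||\lessapprox2^{-(s-1)L},\qquad\|\partial^k(\mathcal T_sw)^{(n)}\|_{L^q(U_\mu)}\le Ce^{-c|\mu|}.$$

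**Proof.** Write $w-\mathcal T_sw=(1-\Omega_s)w+\mathcal A_s(w^{(n)}-T_sw^{(n)})$.

Since $|\partial^l\Omega_s|\le Ct^{-\langle l\rangle/2}$ and $\mathcal Lw=K(\cdot,0)$, the bounds (2.2) and (2.4) give
$$|\mathcal L((1-\Omega_s)w)|\le Ct^{1/4}e^{-c|z|^2/t}\varphi\quad\text{on }S.$$
The left side vanishes unless $t\le4^{-n_s}$ or $|z|\ge\sqrt t\log N$. It is therefore at most $CN^{-\rho}\varphi$.

Apply (4.2) with a $k\in A$ attaining $[i]$. We may set $k_j=0$ where $i_j=0$. By Hölder's inequality and Lemma 3.1, for $\langle l\rangle\le2$ and $1/4\le t\le2$,
$$|\partial^l\Psi_i*w^{(n)}|\le C2^{|i|_1/q-[i]}\le C2^{-(1-1/(q\rho))[i]}.$$
The sum of these bounds over $[i]>sL$ is $\lessapprox2^{-sL}N^{1/q}\le2^{-(s-1)L}$. Now (4.6) gives the first assertion.

For the second, note that $\sum_j(|\hat\psi_j(u)|+|u\hat\psi_j'(u)|)\le C$ on $\mathbb R$. Hence the Fourier multiplier $\mathfrak m$ of $T_s$ satisfies $|u^k\partial^k\mathfrak m(u)|\le C$ for all $k\in\{0,1\}^{1+d}$, with $C$ independent of the index set. By the Marcinkiewicz multiplier theorem (Stein 1970, Section IV.6), these bounds imply $\|T_s\|_{L^q\to L^q}\le C$. The operator $T_s$ commutes with derivatives, and its kernel is supported in $[0,1/8]^{1+d}$. Lemma 3.1 therefore gives $\|\partial^kT_sw^{(n)}\|_{L^q(U_\mu)}\le Ce^{-|\mu|}$. Only the scales $n-1,n,n+1$ contribute to $(\mathcal T_sw)^{(n)}$ on $U_\mu$, and the assertion follows. □

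### 4.2. Successive kernel estimates

Put $M=2^{8L}$ and $v_0=0$. Given $v_{s-1}$, carry out the following steps for each $n\le n_s$ and $i\in\mathcal I_s$, using fresh random numbers.

- Take the smallest box containing $G_{s,n}-\operatorname{supp}\tilde\Psi_i$. Divide it into congruent cells with sides of order $2^{-i_j}$, and let $V_{\rm cell}$ be their volume.
- Draw $M$ independent uniform points $\eta$ in every cell.
- For every $\eta$, compute by Lemma 2.2 an independent estimate $\xi_\eta$ of $\mathcal D_i(w-v_{s-1})^{(n)}(\eta)$. All nodes lie in $\delta_n^{-1}S$ and have times in $[1/8,2]$.

Then set
$$g_{s,n,i}=\frac{V_{\rm cell}}M\sum_\eta\xi_\eta\,\tilde\Psi_i(\cdot-\eta),\qquad v_s=v_{s-1}+\mathcal A_s\Big(\sum_{i\in\mathcal I_s}g_{s,n,i}\Big).\tag{4.7}$$

We say that a random function $g$ has *type $i$* if $\|\partial^kg(\zeta)\|_q\lessapprox N2^{k\cdot i}$ for all $\zeta$ and all $|k|_\infty\le m$.

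**Lemma 4.2.** *For $1\le s\le s_*$, each $g_{s,n,i}$ has type $i$, and $|||R_{v_s}|||\lessapprox2^{-(s-1)L}$. On $S$ we have $v_s=\mathcal T_sw+\mathcal A_s(e_{s,n})$, where*
$$\sup_{\zeta\in G_{s,n}}\|\partial^ke_{s,n}(\zeta)\|_q\lessapprox2^{-L},\qquad k\in A^+.$$

**Proof.** The residual bound holds for $s=0$ by (2.4). Suppose that the assertions hold for the stages before $s$.

At the nodes, $\varphi\circ\delta_n\le C\ell_n^{\beta-\nu}$. Also $(\ell_nh_i)^{-\beta}\le CN^{3\rho\beta}\le C2^L$. So Lemma 2.2 gives
$$\|\xi_\eta\|_q\le C(\ell_nh_i)^{-\beta}h_i^2\,|||R_{v_{s-1}}|||\lessapprox h_i^2\,2^{(3-s)L}.$$
At a given point only boundedly many cells contribute to $g_{s,n,i}$, and $V_{\rm cell}|\partial^k\tilde\Psi_i|\le C2^{k\cdot i}$. Hence $g_{s,n,i}$ has type $i$.

By (4.3), the conditional mean of $g_{s,n,i}$ given the earlier stages equals $\Psi_i*(w-v_{s-1})^{(n)}$ on $G_{s,n}$. Let $g^\circ_{s,n,i}$ be $g_{s,n,i}$ minus its conditional mean. By (4.5), the stated decomposition holds with
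$$e_{s,n}=\sum_{i\in\mathcal I_s}g^\circ_{s,n,i}+(\mathrm{id}-T_s)v_{s-1}^{(n)} .$$
Let $k\in A$ and $\langle l\rangle\le2$. Since $2^{l\cdot i}h_i^2\le1$, the Marcinkiewicz–Zygmund inequality, applied conditionally, yields
$$\|\partial^{k+l}g^\circ_{s,n,i}(\zeta)\|_q\lessapprox M^{-1/2}\,2^{k\cdot i}\,2^{(3-s)L}=2^{k\cdot i-(s+1)L}.\tag{4.8}$$

It remains to treat the last term of $e_{s,n}$. Types are preserved by multiplication with our cutoffs and by dilations with bounded ratios. So on $[1/8,2]\times\mathbb R^d$ the function $v_{s-1}^{(n)}$ is a sum of $\lessapprox1$ functions $g$, each of some type $i$ with $[i]\le(s-1)L$.

For such a $g$ and any $i'$, apply (4.2) with $m-r-2$ derivatives in every coordinate in which $i'_j>i_j$. By (4.4), for $k\in A^+$,
$$\|\partial^k\Psi_{i'}*g(\zeta)\|_q\lessapprox N^{1+3\rho}\,2^{-(m-r-2)|(i'-i)_+|_1}.$$
If $i'\notin\mathcal I_s$, then $sL<[i]+r|(i'-i)_+|_1$, and so $|(i'-i)_+|_1>L/r$. Summing over these $i'$ and using (4.1), we obtain on $G_{s,n}$
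$$\|\partial^k(\mathrm{id}-T_s)v_{s-1}^{(n)}(\zeta)\|_q\lessapprox N^{-\rho-1}.\tag{4.9}$$

Since $k\cdot i\le sL$ in (4.8), the bound for $e_{s,n}$ follows. The bound for $R_{v_s}$ follows from Lemma 4.1, (4.6), (4.9) and the case $k=0$ of (4.8). □

### 4.3. Tabulation

One evaluation of $v_{s_*}$ costs a small power of $N$. To remove this factor, assign to each $i$ the index $\bar i$ with $\bar i_j=L(\lfloor i_j/L\rfloor+2)$. Then $L\le\bar i_j-i_j\le2L$, and $\bar i$ takes at most $(s_*+1)^{1+d}$ values.

Let $\mathcal S_{\bar i}$ be a tensor product spline quasi-interpolant based on $B$, with mesh sizes $2^{-\bar i_j}$. Each of its B-spline coefficients is a fixed finite combination of nearby grid values, and it reproduces polynomials of degree less than $m$ (Lyche and Schumaker 1975). Our reverse approximation is
$$v=\sum_{s=1}^{s_*}\mathcal A_s\Big(\sum_{i\in\mathcal I_s}\mathcal S_{\bar i}\,g_{s,n,i}\Big).$$
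All terms with the same $(s,n,\bar i)$ are added and stored in one table of spline coefficients.

**Lemma 4.3.** *The function $v$ is computed at expected cost $O(N)$. Afterwards $v$ and $R=R_v$ can be evaluated at any point of $S$ at constant cost. Moreover,*
$$|||R|||\le CN^{-\rho+\theta},\tag{4.10}$$
*and for all $k\in A$, $n\ge0$, $\mu\in\mathbb Z^d$ and $\alpha>0$,*
$$\Big(\mathrm E\int_{U_\mu\cap\delta_n^{-1}S}|\partial^k(R\circ\delta_n)|^q\Big)^{1/q}\le C_\alpha\,\ell_n^{\beta-\nu}(1+|\mu|)^{-\alpha}.\tag{4.11}$$

**Proof.** By (4.4), the number of points $\eta$ is $\lessapprox MN^{1-\theta/(2\rho)}$. Each needs at most three evaluations of an earlier residual. Storing the points by cells, one such evaluation costs $\lessapprox M$. The tables have $\lessapprox2^{2(d+1)L}N^{1-\theta/(2\rho)}$ entries, each costing $\lessapprox M$. The total is $\lessapprox N^{1-\theta/(2\rho)+(2d+16)\gamma}$, which is $O(N)$ by (2.1). A given point involves at most two scales $n$, hence boundedly many tables, and boundedly many entries of each.

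Let $g$ have type $i$, and subtract from it its Taylor polynomial of degree $m-1$ at $\zeta$. At the nearby grid points of $\mathcal S_{\bar i}$, the integral form of the remainder has $\|\cdot\|_q\lessapprox N2^{-mL}$. By polynomial reproduction, (4.4) and (4.1), for $k\in A^+$,
$$\|\partial^k(g-\mathcal S_{\bar i}g)(\zeta)\|_q\lessapprox N2^{k\cdot\bar i-mL}\lessapprox N^{1+3\rho}2^{-(m-2|k|_1)L}\le N^{-\rho-1}.\tag{4.12}$$
With Lemma 4.2 and (4.6) this gives $|||R|||\lessapprox N^{-\rho+\theta/2+\gamma}$, which implies (4.10).

To prove (4.11), write $v=\mathcal T_{s_*}w+e$. On $U_\mu\cap\delta_n^{-1}S$, Lemma 4.2 and (4.12) give $\|\partial^ke^{(n)}(\zeta)\|_q\lessapprox2^{-L}$ for $k\in A^+$. Also $e^{(n)}$ vanishes there unless $|\mu|\le C\log N$. Since $2^{-L}\le N^{-\gamma}$, these norms are at most $C_\alpha(1+|\mu|)^{-\alpha}$. Now insert this bound, the second assertion of Lemma 4.1 and (3.2) into
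$$R\circ\delta_n=\ell_n^{\beta-\nu}\big(\mathcal L_nw^{(n)}-\mathcal L_nv^{(n)}\big),$$
and use the Leibniz rule. □

## 5. The forward approximation

The forward approximation only has to recover the factor $N^\theta$ lost in (4.10). A coarse quadrature of the parametrix series suffices.

Divide the box $\mathcal B=(0,1]\times\{|z-(x-y)|\le\lceil\log N\rceil\}$ into cubes of side $\Delta=1/\lceil N^{1/(4(d+1))}\rceil$. Put $\tau_0=\Delta^{1/(d+4)}$, so that $\tau_0^{1/8}\le N^{-\theta}$. Let $\zeta^\bullet$ denote the centre of the cube containing $\zeta$. For $H\in\{Z,K\}$, define $H^\bullet(\zeta,\zeta')=H(\zeta^\bullet,\zeta'^\bullet)$ if both points lie in $\mathcal B$ and the time gap between the centres is at least $\tau_0$. Otherwise put $H^\bullet=0$. Set
$$f=\sum_{k\ge0}\big(Z^\bullet\otimes(K^\bullet)^{\otimes k}\big)(\zeta_*,\cdot).$$

The function $f$ is constant on cubes. Its values solve the system
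$$f(\zeta')=Z^\bullet(\zeta_*,\zeta')+\Delta^{d+1}\sum_{\text{centres }\zeta}f(\zeta)K^\bullet(\zeta,\zeta'),$$
which is triangular in time. Thus $f$ is tabulated at cost $\lessapprox\Delta^{-2(d+1)}\le CN^{1/2}$.

On $S^k$ let $F_k=Z(\zeta_*,\zeta_1)K(\zeta_1,\zeta_2)\cdots K(\zeta_{k-1},\zeta_k)$. Let $F_k^\bullet$ be the same product formed with $Z^\bullet$ and $K^\bullet$.

**Lemma 5.1.** *The sequence $(F_k-F_k^\bullet)$ is dominated at $\zeta_*$ with constant $CN^{-\theta}$. Furthermore, $|\Gamma_*-f|\le CN^{-\theta}\varphi(\zeta_*-\cdot)$ on $S$.*

**Proof.** We may assume that $\Delta\le\tau_0/2$. Then both $H$ and $H^\bullet$ vanish for $\tau\le0$. We claim that for $\zeta,\zeta'\in\mathcal B$ and $\tau>0$,
$$|H-H^\bullet|\le C\tau_0^{1/8}\tau^{1/8}\varphi(\zeta-\zeta').\tag{5.1}$$
If the gap between the centres is less than $\tau_0$, then $H^\bullet=0$ and $\tau\le2\tau_0$, so (2.4) applies. Otherwise $\tau\ge\tau_0/2$. On that region $H$ is Lipschitz in $(\zeta,\zeta')$ with constant $C\tau_0^{-(d+4)/2}$, and so $|H-H^\bullet|\le C\tau_0^{5/2}$. Since $1/\varphi(\zeta-\zeta')\lessapprox1$ on $\mathcal B\times\mathcal B$, (5.1) holds in this case too.

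For a path inside $\mathcal B$, replace the factors one at a time. By (2.4) and (5.1),
$$|F_k-F_k^\bullet|\le kC^kN^{-\theta}\prod_{l=1}^k\tau_l^{1/8}\varphi(\zeta_{l-1}-\zeta_l),$$
where the $\tau_l$ are the successive time gaps. For a path leaving $\mathcal B$ we have $F_k^\bullet=0$, and the exponential factors in (2.4) have product at most $1/N$. So the same bound holds. Domination now follows from (2.7). To obtain the second assertion, integrate over $\zeta_1,\dots,\zeta_{k-1}$ using (2.3) and sum over $k$. □

## 6. Accuracy analysis of the forward–reverse estimator

It remains to estimate the explicit integral $\int_SfR$ in (2.6). Fix a Frolov matrix $\mathsf B$, that is, an invertible matrix with $\prod_{j=0}^d|(\mathsf Bk)_j|\ge1$ for all $k\in\mathbb Z^{1+d}\setminus\{0\}$. Such matrices exist in every dimension (Frolov 1976).

For real $P\ge1$, let $u$ and $u'$ be independent and uniform on $[1,2]^{1+d}$ and $[0,1]^{1+d}$, respectively. Put
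$$\mathsf B_P=P^{1/(d+1)}\operatorname{diag}(u)\,\mathsf B,\qquad\mathcal Q_Pg=|\det\mathsf B_P|^{-1}\sum_{k\in\mathbb Z^{1+d}}g\big(\mathsf B_P^{-\mathrm T}(k+u')\big).$$
If $g$ is supported in some $U_\mu$, the relevant $k$ lie in a cube of side $O(P^{1/(d+1)})$, so the cost is $O(P)$. Write $\|g\|_A^2=\sum_{k\in A}\|\partial^kg\|_{L^2}^2$. The next lemma is a form of the result of Ullrich (2017), and we include his short argument.

**Lemma 6.1.** *Let $g=g'+g''$, with both terms square integrable and of compact support. Then $\mathrm E\,\mathcal Q_Pg=\int g$ and*
$$\operatorname{var}\mathcal Q_Pg\le C\big(P^{-1-2\rho}\|g'\|_A^2+P^{-1}\|g''\|_{L^2}^2\big).$$

**Proof.** As a function of $u'$, $\mathcal Q_Pg$ has the Fourier coefficients $\hat g(\mathsf B_Pk)$. This gives unbiasedness and $\operatorname{var}\mathcal Q_Pg=\mathrm E\sum_{k\ne0}|\hat g(\mathsf B_Pk)|^2$.

Write $\Pi(\xi)=\prod_j|\xi_j|$. The density of $\mathsf B_Pk$ at $\xi$ is at most $2^{d+1}/\Pi(\xi)$. It vanishes unless $P^{1/(d+1)}\mathsf Bk$ lies in the box with opposite corners $\xi/2$ and $\xi$, which forces $\Pi(\xi)\ge P$. An axis-parallel box of volume less than $P$ contains at most one point of this lattice, so at most $2\Pi(\xi)/P$ indices $k$ contribute. Therefore
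$$\operatorname{var}\mathcal Q_Pg\le CP^{-1}\int_{\Pi(\xi)\ge P}|\hat g(\xi)|^2\,\mathrm d\xi.$$
By (1.2), $\Pi(\xi)^\rho\le\max_{k\in A}|\xi^k|$. Plancherel's theorem completes the proof. □

We split $fR$ according to the distance from the two endpoints. Let $\vartheta$ be an explicit smooth non-negative function supported in $[-1,1]^d$ with $\sum_\mu\vartheta(\cdot-\mu)=1$. On $(0,1)$,
$$\sum_{n\ge1}\chi(4^nt)+\sum_{n\ge0}\chi(t)\chi(4^n(1-t))=1 .$$
For a function $G$ on $S$, extended by zero, define the following pieces, supported in $U_\mu$:
$$G_{1,n,\mu}(t,z)=\ell_n^\nu\,\chi(t)\vartheta(z-\mu)\,G(\delta_n(t,z)),\qquad n\ge1,$$
$$G_{2,n,\mu}(t,z)=\ell_n^\nu\,\chi(t)\vartheta(z-\mu)\,\chi(1-\ell_n^2t)\,G(\zeta_*+\delta_n(-t,z)),\qquad n\ge0 .$$
Denote the triple index by $\iota$. Then $\int_SG=\sum_\iota\int G_\iota$ for integrable $G$.

**Lemma 6.2.** *For every $\alpha>0$,*
$$\mathrm E\|(\Gamma_*R)_\iota\|_A^2\le C_\alpha\ell_n^\beta(1+|\mu|)^{-\alpha},\qquad\mathrm E\|((f-\Gamma_*)R)_\iota\|_{L^2}^2\le CN^{-2\rho}\ell_n^{2\beta}(1+|\mu|)^{2\beta-2\nu}.$$

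**Proof.** For the first bound we use the Leibniz rule and Hölder's inequality on $U_\mu$, recalling that $q\ge4$. Composition with $\delta_n$ multiplies the $L^q$ norm of any derivative by at most $\ell_n^{-\nu/q}=\ell_n^{-\beta/2}$.

A piece of the first kind involves only times in $(0,1/2]$. The case $n=0$ of Lemma 3.2 bounds the derivatives of $\Gamma_*\circ\delta_n$ in $L^q(U_\mu)$ by $C\ell_n^{-\beta/2}$. With (4.11), the root mean square of the norm of the piece is at most $C_\alpha\ell_n^{\beta/2}(1+|\mu|)^{-\alpha}$.

A piece of the second kind involves only times in $[1/4,1)$. Sum the case $n=0$ of (4.11) over $\mu$. This shows that the rescaled $R$ contributes a factor $C\ell_n^{-\beta/2}$. By Lemma 3.2, the rescaled $\Gamma_*$ contributes $C\ell_n^{-d}e^{-|\mu|}$. The resulting bound $C\ell_n^{2-\beta/2}e^{-|\mu|}$ is sufficient.

For the second bound, Lemma 5.1 and (4.10) give
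$$\|(f-\Gamma_*)(\zeta)R(\zeta)\|_q\le CN^{-\rho}\varphi(\zeta_*-\zeta)\varphi(\zeta).$$
On each piece one of the two factors $\varphi$ is bounded, and the other is at most $C(\ell_n(1+|\mu|))^{\beta-\nu}$. □

Choose probabilities $\varpi_\iota$ with
$$\varpi_\iota\asymp\ell_n^{\beta/(2+4\rho)}(1+|\mu|)^{-d-1}.$$
For instance, take the kind of the piece uniform and $n$ geometric, let $|\mu|=j$ with probability $1/((j+1)(j+2))$, and take $\mu$ uniform given $|\mu|$. This law can be sampled at bounded expected cost.

Let $\hat I$ be the sum of two parts, with independent random numbers throughout. The first is $\sum\mathcal Q_{N\varpi_\iota}(fR)_\iota$, taken over the at most $N$ indices with $N\varpi_\iota\ge1$. The second is the average of $N$ copies of
$$\mathbf 1\{N\varpi_\iota<1\}\,\operatorname{vol}(U_0)\,(fR)_\iota(\zeta)/\varpi_\iota,$$
where $\iota$ has law $\varpi$ and $\zeta$ is uniform on $U_\mu$.

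Let $\xi_1,\dots,\xi_N$ be conditionally independent estimators from Lemma 2.1 for the sequence $(F_k-F_k^\bullet)$. The *forward–reverse estimator* is
$$\hat p=Z(\zeta_*,0)+v(\zeta_*)+\hat I+\frac1N\sum_{j=1}^N\xi_j.\tag{6.1}$$

**Theorem 6.1.** *Let $d\ge1$, and let $A$ and $\rho=\rho(A)$ be as in Section 1. There is a constant $C=C(d,A,\Lambda)$ such that, for all coefficients in $\mathcal C(A,\Lambda)$, all $x,y\in\mathbb R^d$ and all $N$, the estimator (6.1) has expected total cost at most $CN$ and satisfies*
$$\mathrm E\,\hat p=p(0,x,1,y),\qquad\mathrm E\big(\hat p-p(0,x,1,y)\big)^2\le CN^{-1-2\rho}.$$
*In particular, for $A=\{0,\dots,r\}^{1+d}$ the accuracy is $O(N^{-r-1/2})$ in every dimension.*

**Proof.** The functions $v$ and $f$ are constructed at expected cost $O(N)$. Afterwards $f$ and $R$ are evaluated at constant cost. Since $\sum_\iota N\varpi_\iota=N$ and $\mathrm EJ=2$, the remaining expected cost is also $O(N)$.

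Given $v$, the mean of $\hat I$ is $\int_SfR$ and the mean of $\xi_j$ is $\int_S(\Gamma_*-f)R$. By (2.6), $\mathrm E(\hat p\mid v)=p$. Hence $\hat p$ is unbiased, and
$$\mathrm E(\hat p-p)^2\le\mathrm E\operatorname{var}(\hat I\mid v)+N^{-1}\mathrm E\xi_1^2 .$$
By Lemmas 2.1 and 5.1 and (4.10), $\|\xi_1\|_q\le CN^{-\theta}\varphi(\zeta_*)N^{-\rho+\theta}$. Since $|\zeta_*|\ge1$, this is at most $CN^{-\rho}$.

Split $fR=\Gamma_*R+(f-\Gamma_*)R$ and apply Lemma 6.1 to the first part of $\hat I$. The second part has conditional variance at most $C\sum(N\varpi_\iota)^{-1}\|(fR)_\iota\|_{L^2}^2$, summed over the indices with $N\varpi_\iota<1$. For these indices $(N\varpi_\iota)^{-1}\le(N\varpi_\iota)^{-1-2\rho}$. Altogether, by Lemma 6.2,
$$\begin{aligned}\mathrm E\operatorname{var}(\hat I\mid v)&\le C\sum_\iota\Big[\frac{\mathrm E\|(\Gamma_*R)_\iota\|_A^2}{(N\varpi_\iota)^{1+2\rho}}+\frac{\mathrm E\|((f-\Gamma_*)R)_\iota\|_{L^2}^2}{N\varpi_\iota}\Big]\\&\le C_\alpha N^{-1-2\rho}\sum_{n,\mu}\Big[\ell_n^{\beta/2}(1+|\mu|)^{(d+1)(1+2\rho)-\alpha}+\ell_n^\beta(1+|\mu|)^{-d-2}\Big].\end{aligned}$$
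The last series converges for large $\alpha$. □

**Remark 6.1.** Suppose that the coefficients do not depend on time, and that their smoothness is described by a set $A_0\subset\mathbb N_0^d$ of the same kind. Define $\rho(A_0)$ by (1.2) in $\mathbb R^d$. Apply the theorem with $A=\{0,\dots,\lceil\rho(A_0)\rceil\}\times A_0$. This gives accuracy $N^{-1/2-\rho(A_0)}$.

**Remark 6.2.** The algorithm uses neither derivatives of the coefficients nor the value of $\Lambda$. It evaluates $a$ and $b$ only at times in $[0,1]$.

## 7. Optimality and complexity

We now allow any measurable randomized algorithm that evaluates the coefficients at adaptively chosen points. It may be biased, and only evaluations are charged.

**Theorem 7.1.** *Fix $x$ and $y$. There is $c=c(d,A,x-y)>0$ with the following property. If an algorithm $\tilde p$ uses on average at most $N\ge1$ evaluations for each element of $\mathcal C(A,\Lambda)$, then*
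$$\sup_{\mathcal C(A,\Lambda)}\mathrm E(\tilde p-p)^2\ge cN^{-1-2\rho}.$$
*A deterministic algorithm with at most $N$ evaluations has worst-case error at least $cN^{-\rho}$. Both statements also hold for the autonomous classes of Remark 6.1, with $\rho=\rho(A_0)$.*

**Proof.** The set $\operatorname{conv}A$ is closed under decreasing coordinates within $\mathbb R_+^{1+d}$. Hence $\rho=\max_{u\in\operatorname{conv}A}\min_ju_j$. By the minimax theorem there are $\alpha_j\ge0$ with $\sum_j\alpha_j=1$ and $\sum_j\alpha_jk_j\le\rho$ for all $k\in A$.

We work in the coordinates of Section 2. Let $U$ be a unit cube in $\{z_1\le-1\}$ at distance at least one from $x-y$. Divide the $j$th side of $[1/4,3/4]\times U$ into $\lceil(4N)^{\alpha_j}\rceil$ equal parts. This produces $n$ boxes, with $4N\le n\le CN$. In each box place a rescaled copy $\phi_\iota$ of a fixed smooth non-negative bump. For $\epsilon\in\{-1,1\}^n$ take
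$$b=I,\qquad a=\Big(c_0N^{-\rho}\sum_\iota\epsilon_\iota\phi_\iota,\ 0,\dots,0\Big).$$
For $k\in A$ we have $|\partial^ka|\le Cc_0$. So these coefficients belong to the class if $c_0$ is small.

Change one sign $\epsilon_\iota$ from $-1$ to $1$, and let $\Gamma$ and $\Gamma'$ be the fundamental solutions before and after the change. Apply (F2) for the new operator to $\Gamma(\cdot,0)$, starting at $t_0>0$, and let $t_0\downarrow0$. This gives
$$p'-p=2c_0N^{-\rho}\int_S\Gamma'(\zeta_*,\zeta)\,\phi_\iota(\zeta)\,\partial_1\Gamma(\zeta,0)\,\mathrm d\zeta .$$
By the last statement in (F1), uniformly on $(0,1)\times U$,
$$\Gamma'(\zeta_*,\zeta)\,\partial_1\Gamma(\zeta,0)=Z(\zeta_*,\zeta)\,\partial_1Z(\zeta,0)+O(c_0).$$
The leading term is non-negative there, and it is bounded away from zero for $t\in[1/4,3/4]$. Fix $c_0$ small. Then, whatever the other signs are,
$$p'-p\ge c_1N^{-\rho}/n.\tag{7.1}$$
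In the autonomous case, divide only $U$ and use bumps independent of $t$. Integration over $t\in(0,1)$ again gives (7.1).

Let the signs be independent and uniform. Whenever the algorithm evaluates the coefficients in a box, reveal the sign of that box. With probability at least $1/2$ it makes at most $2N$ evaluations. On this event, conditionally on its random numbers and the revealed signs, at least $n/2$ signs are still independent and uniform.

By (7.1), each of these signs has conditional covariance at least $c_1N^{-\rho}/(2n)$ with $p$. Bessel's inequality shows that the conditional variance of $p$ is at least $c_1^2N^{-2\rho}/(8n)$. The output is fixed under this conditioning. So the mean square error, averaged over the signs, is at least $c_1^2N^{-2\rho}/(16n)$, which proves the first assertion.

Run a deterministic algorithm with all signs equal to $-1$, and then change the signs of all boxes it did not visit. Its output is unchanged, while by (7.1) $p$ increases by at least $c_1N^{-\rho}/2$. □

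By Theorems 6.1 and 7.1, the minimal expected cost of computing the transition density with accuracy $\varepsilon$ is of exact order
$$\varepsilon^{-2/(1+2\rho(A))}.$$
For mixed smoothness one this is $\varepsilon^{-2/3}$ in every dimension. For comparison, Theorem 8.1 of Milstein *et al.* (2004) leads to order $\varepsilon^{-3}$ for $d\le4$ when the Euler steps are counted, and averaging an unbiased estimator of finite variance costs order $\varepsilon^{-2}$.

**Remark 7.1.** These results concern orders of convergence for fixed $d$ and bounded coefficients. Under mixed smoothness the order does not depend on $d$, but the constants do, and those produced by our proof are very large. We make no claim about performance at moderate sample sizes.

## References

Andersson, P. and Kohatsu-Higa, A. (2017) Unbiased simulation of stochastic differential equations using parametrix expansions. *Bernoulli*, **23**, 2028–2057.

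Bakhvalov, N.S. (1959) On the approximate calculation of multiple integrals (in Russian). English translation: *J. Complexity*, **31** (2015), 502–516.

Bally, V. and Kohatsu-Higa, A. (2015) A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.*, **25**, 3095–3138.

Bayer, C. and Schoenmakers, J. (2014) Simulation of forward-reverse stochastic representations for conditional diffusions. *Ann. Appl. Probab.*, **24**, 1994–2032.

Blanchet, J., Jin, J. and Liu, H. (2026) Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

Friedman, A. (1964) *Partial Differential Equations of Parabolic Type.* Englewood Cliffs, NJ: Prentice-Hall.

Friedman, A. (1975) *Stochastic Differential Equations and Applications*, Vol. 1. New York: Academic Press.

Frolov, K.K. (1976) Upper error bounds for quadrature formulas on function classes. *Dokl. Akad. Nauk SSSR*, **231**, 818–821.

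Gobet, E. and Maire, S. (2005) Sequential control variates for functionals of Markov processes. *SIAM J. Numer. Anal.*, **43**, 1256–1275.

Halton, J.H. (1962) Sequential Monte Carlo. *Proc. Cambridge Philos. Soc.*, **58**, 57–78.

Heinrich, S. (1998) Monte Carlo complexity of global solution of integral equations. *J. Complexity*, **14**, 151–175.

Heinrich, S. and Mathé, P. (1993) The Monte Carlo complexity of Fredholm integral equations. *Math. Comp.*, **60**, 257–278.

Krieg, D. and Novak, E. (2017) A universal algorithm for multivariate integration. *Found. Comput. Math.*, **17**, 895–916.

Krylov, N.V. (2008) *Lectures on Elliptic and Parabolic Equations in Sobolev Spaces.* Providence, RI: American Mathematical Society.

Kwas, M. (2004) Complexity of multivariate Feynman–Kac path integration in randomized and quantum settings. arXiv:quant-ph/0410134.

Ladyzhenskaya, O.A., Solonnikov, V.A. and Ural'tseva, N.N. (1968) *Linear and Quasilinear Equations of Parabolic Type.* Providence, RI: American Mathematical Society.

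Lyche, T. and Schumaker, L.L. (1975) Local spline approximation methods. *J. Approx. Theory*, **15**, 294–325.

Milstein, G.N., Schoenmakers, J.G.M. and Spokoiny, V. (2004) Transition density estimation for stochastic differential equations via forward–reverse representations. *Bernoulli*, **10**, 281–312.

Petras, K. and Ritter, K. (2006) On the complexity of parabolic initial-value problems with variable drift. *J. Complexity*, **22**, 118–145.

Smolyak, S.A. (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, **4**, 240–243.

Stein, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions.* Princeton, NJ: Princeton University Press.

Ullrich, M. (2017) A Monte Carlo method for integration of multivariate smooth functions. *SIAM J. Numer. Anal.*, **55**, 1188–1200.

Veach, E. and Guibas, L.J. (1995) Optimally combining sampling techniques for Monte Carlo rendering. In *Proceedings of SIGGRAPH '95*, pp. 419–428. New York: ACM.
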